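# Approximating Planar Graph Flows with Precomputed Paths: A Hub Labeling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver which repeatedly computes flows on one road graph would like to fix its paths in advance and decide only how much each path carries. On undirected graphs, this restriction is known to cause little congestion. On directed graphs, the known results are mostly negative. This work asks whether one-way edges can be handled when the graph is planar.

Every planar directed graph on $n$ vertices is shown to have a set of $n^{O(1)}$ simple paths, computable in deterministic polynomial time, with the following property. Any flow, even one with many commodities, can be moved onto these paths so that the sum of its $k$ largest edge loads grows by a factor of at most $\gamma=O(\log^{11}n)$, for all $k$ at once. The paths depend only on the graph. For every convex nondecreasing cost function shared by all edges, they carry a $1/\gamma$ fraction of any feasible demand at no more than the optimal cost of the whole demand. For the cost $x^p$, they give a $\gamma^p$-approximation.

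For unit capacities and unit demands, the number of paths needed per vertex pair is also bounded from both sides. Let the permitted loss in congestion, $\gamma$, lie between a fixed power of $\log n$ and a fixed root of $n$. On planar directed graphs, $2^{O(\log n\log\log n/\log\gamma)}$ paths per pair suffice, and $2^{\Omega(\log n/\log\gamma)}$ can be necessary.

## 1 Introduction

This work studies how well flows on a planar directed graph can be carried by paths which are chosen before the demands are known.

The thesis [1] trains a graph neural network to compute minimum cost flows (MCFs) on a fixed road graph with changing demands. It identifies flow cycles as a main source of error. Its section 7.3 suggests a remedy: precompute simple paths, and let the model choose only the quantities sent along them. The thesis does not analyze how much cost this restriction adds. The question matters because no amount of training can recover a flow which the paths cannot express.

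Choosing the paths is difficult for two reasons. Firstly, there are exponentially many candidates, and the usefulness of each depends on the entire demand vector. Secondly, the standard method for undirected graphs replaces each edge by a path in a tree and relies on consecutive tree paths canceling. One-way edges permit neither the tree paths nor the cancellation.

This work overcomes both difficulties on planar graphs. Theorem 1 constructs polynomially many paths which can carry any flow with a polylogarithmic increase in its largest loads. One set of paths serves all demands and all convex nondecreasing cost functions shared by the edges. Theorem 2 gives a similar guarantee for edges with polynomially bounded capacities and lengths. To the best of our knowledge, these are the first polylogarithmic guarantees for polynomially many precomputed paths on arbitrary planar directed graphs.

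The construction converts a data structure for distances into one for flows. Each flow path is cut at random checkpoints whose spacing grows geometrically. The pieces are then replaced by paths between a few precomputed hubs. The randomness bounds the traffic through every hub before the flow is known.

The simplest form of the proposal in [1], with one fixed route for each source and sink, does not work. Theorem 4 shows that it loses a polynomial factor on planar graphs with a single sink. More generally, theorems 3 and 4 bound the number of paths which each pair needs under unit capacities and unit demands.

These results describe which flows the paths can express. They do not assert that a neural network learns the best quantities.

Section 2 reviews related work, and section 3 fixes the notation. Section 4 gives the construction and its guarantees. Section 5 examines the number of paths per pair. Sections 6 and 7 discuss open questions and conclude. Section 8 contains the proofs.

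## 2 Related Work

### 2.1 Oblivious Routing

An oblivious routing fixes one distribution over paths for each pair of vertices. Räcke [13] shows that every undirected graph has such a routing whose congestion is within $O(\log n)$ of the optimum. His proof finds a structure which is good for given edge prices, and then averages over prices. Later work handles $\ell_p$ costs [6] and bounds on path length [7].

Directed graphs behave differently. Azar et al. [2] prove a lower bound of $\Omega(\sqrt n)$, and Ene et al. [5] raise it to $\Omega(n)$. The latter authors also obtain a positive result for a single source, with a loss proportional to the imbalance of the graph's cuts.

The construction below borrows Räcke's averaging step. It uses a different structure for given prices and makes no balance assumption.

### 2.2 Semi-Oblivious Routing

A semi-oblivious routing fixes the paths but adapts their rates to the demand. Hajiaghayi, Kleinberg, and Leighton [9] introduce this model. They show that polynomially many paths cannot achieve a constant factor for multicommodity demands, even on grids. They also give stronger lower bounds for directed graphs. Zuzic, Haeupler, and Roeyskoe [15] show that $O(\log n)$ paths per pair give a polylogarithmic factor for unit demands on undirected graphs. Low-step flow emulators [8] are a related tool, also for undirected graphs.

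The result of [15] is the closest to this work, and its sampling argument is adapted in section 8.5. That result samples from a good oblivious routing. By theorem 4, a planar directed graph need not have one.

### 2.3 Distances in Planar Directed Graphs

Thorup [14] builds distance oracles for planar directed graphs from separators made of short directed paths. These separators also yield flow-cut gaps [10] and covers by acyclic graphs [3]. Lemma 1 below is a variant of Thorup's construction, phrased in terms of the hub labels of Cohen et al. [4]. The contribution of this work is the passage from such labels to bounds on edge loads.

## 3 Notation and Problem Statement

### 3.1 Mathematical Notation

Logarithms without a subscript have base two, and $[k]=\{1,\dots,k\}$. For a non-negative vector $x$, the sum of its $k$ largest entries is written $S_k(x)$.

### 3.2 Graph Notation

The directed graph $G=(V,E)$ has $n\ge4$ vertices and $m\ge2$ edges. It has no loops or parallel edges, but it may contain both $(v,w)$ and $(w,v)$. Parallel edges are allowed in multigraphs.

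**Assumption 1.** The undirected graph underlying $G$ is planar. In particular, $m\le 6n$.

A *routing* assigns non-negative weights to simple directed paths with at least one edge. The *load* of an edge is the total weight of the paths which use it. Two routings are *equivalent* if they send the same amount from $s$ to $t$ for every ordered pair $(s,t)$. A *catalog* is a set of simple directed paths. A routing is *on* a catalog if it uses no other paths.

### 3.3 The Precomputed Path Problem

As in [1], a flow $X\in\mathbb R^E_{\ge0}$ meets a demand vector $d$ if inflow minus outflow equals $d_v$ at every vertex $v$. Its cost is $\sum_e c(X_e)$. The least such cost is $\mathrm{OPT}_c(d)$.

**Assumption 2.** The function $c:\mathbb R_{\ge0}\to\mathbb R$ is convex and nondecreasing.

Every cost function permitted in [1] satisfies this assumption. The goal is to find a small catalog, given only $G$, which supports a low-cost flow for every feasible $d$ and every $c$.

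## 4 Precomputing Paths Using Hub Labels

### 4.1 Motivating the Construction

Suppose that each edge $e$ has a capacity $u_e$ and a price $\pi_e$. Consider any routing which respects the capacities. On each of its paths, pick a uniformly random point within the first $\Delta$ units of price. The expected amount of flow which picks a point on $e$ is at most $u_e\pi_e/\Delta$, whatever the routing is.

Now reserve this amount of capacity on a few paths near $e$, each of price roughly $\Delta$. The factor $\Delta$ cancels, so the total price of all reservations is comparable to $\sum_e u_e\pi_e$. It remains to choose the reserved paths so that they join up. Hub labels serve this purpose.

**Lemma 1.** Consider a planar directed multigraph on $n$ vertices with non-negative edge lengths, and let $R\ge1$ be an integer. In polynomial time, one can assign to each vertex $v$ two vertex sets $\mathrm{Out}(v)$ and $\mathrm{In}(v)$, each of size at most $27(R+1)(1+\log n)^2$, with the following properties.

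1. If $h\in\mathrm{Out}(v)$, then $\mathrm{dist}(v,h)\le R+1$. If $h\in\mathrm{In}(v)$, then $\mathrm{dist}(h,v)\le R+1$.
2. If $\mathrm{dist}(v,w)\le R$, then $\mathrm{Out}(v)\cap\mathrm{In}(w)\ne\emptyset$.

*Proof.* See section 8.1. □

### 4.2 Defining the Catalog for Given Prices

Let $H$ be a planar directed multigraph with $n$ vertices and $M\ge2$ edges. Each edge has a capacity $u_e\in[1,U]$ and a length $\tau_e\ge0$. For an integer $b\ge2$, set

$$
J=\lfloor\log_b(2MU)\rfloor+1,\qquad \Delta_j=\frac{b^j}{2MU},\qquad \lambda=243J\lceil1+\log n\rceil^2,\qquad \Gamma=48\,b\lambda^2J^2 .
$$

A price vector $\pi$ is *admissible* if $u_e\pi_e\ge1/M$ for all $e$ and $\sum_e u_e\pi_e\le2$. Fix such a vector.

**Labels.** For $j\in[J]$, let $\mathrm{dist}_j$ denote distance under the edge lengths $\pi_e/\Delta_j+\tau_e$. These distances do not increase with $j$. Apply lemma 1 to these lengths twice, with $R=3j-1$ and with $R=6j-3$. Let $\mathrm{Out}_j(v)$ and $\mathrm{In}_j(v)$ be the unions of the two resulting labels. They have size at most $\lambda$. Also set $\mathrm{Out}_0(v)=\mathrm{In}_0(v)=\{v\}$.

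**Segments.** For $j\in[J]$, fix a $\mathrm{dist}_j$-shortest path from each $v$ to each member of $\mathrm{Out}_j(v)$. Likewise, fix one from each member of $\mathrm{In}_j(v)$ to $v$. These paths are the *outgoing* and *incoming level-$j$ segments* of $v$. Each has price at most $6J\Delta_j$ and length at most $6J$.

**Ladders.** For $s\neq t$, a *ladder* from $s$ to $t$ consists of a height $i\in[J]$ and two sequences $s=h_0,\dots,h_i$ and $t=h'_0,\dots,h'_i$ such that

$$
h_j\in\mathrm{Out}_j(h_{j-1}),\qquad h'_j\in\mathrm{In}_j(h'_{j-1})\quad(j\in[i]),\qquad h_i=h'_i .
$$

Its segments form a walk from $s$ to $t$. Erasing loops by a fixed rule turns the walk into a simple path. The catalog $\mathcal C(\pi)$ consists of these paths. It contains at most $2\lambda^{2J}$ paths per pair, each of length at most $12J^2$.

**Reservations.** Let $\mu(v)$ be the sum of $u_e\pi_e$ over the edges incident to $v$. For $0\le j<J$, define

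$$
W_j(h)=\frac1{\Delta_j}\sum_{v:\,h\in\mathrm{In}_j(v)}\mu(v),\qquad
W'_j(h)=\frac1{\Delta_j}\sum_{v:\,h\in\mathrm{Out}_j(v)}\mu(v).
$$

Reserve $W_j(h)$ units on every outgoing level-$(j+1)$ segment of $h$. Reserve $W'_j(h)$ units on every incoming one. The vector $r(\pi)$ records the total reservation on each edge.

Section 8.2 shows that these reservations suffice for every routing which respects the capacities and uses paths of length at most one. The reservations have a small total price, but they may overload individual edges. Algorithm 1 corrects this by raising the prices of overloaded edges.

**Algorithm 1** Catalog Construction

1. Set $\omega_e\leftarrow1$ for every edge, and set $T\leftarrow M\lceil\log M\rceil$.
2. For $\rho=1,\dots,T$:
   - Set $\pi_e\leftarrow\bigl(1+\lfloor M\omega_e/\|\omega\|_1\rfloor\bigr)/(Mu_e)$ for every edge.
   - Set $\mathcal C_\rho\leftarrow\mathcal C(\pi)$ and $r^\rho\leftarrow r(\pi)$.
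   - Set $\omega_e\leftarrow\omega_e\bigl(1+r^\rho_e/(M\Gamma u_e)\bigr)$ for every edge.
3. Return $\mathcal C_1,\dots,\mathcal C_T$.

### 4.3 Theoretical Properties of the Catalog

The main theorem provides one catalog for all flows.

**Theorem 1.** Under assumption 1, a catalog of $n^{O(1)}$ paths with the following property can be computed from $G$ in deterministic polynomial time. For every routing with loads $x$, there is an equivalent routing on the catalog whose loads $y$ satisfy

$$
S_k(y)\le\gamma\,S_k(x)\qquad\text{for all }k\in[m],
$$

where $\gamma=O(\log^{11}n)$. For every fixed $\delta\in(0,1)$, the same holds with $O(n^{4+\delta})$ paths and $\gamma=(\log n)^{O(1/\delta)}$.

*Proof.* See section 8.4. □

The case $k=1$ concerns congestion. By the grid lower bound of [9], the factor $\gamma$ cannot be made constant.

**Corollary 1.** Let $c$ satisfy assumption 2, and let $d$ be a feasible demand vector. The catalog of theorem 1 supports a flow $Y$ which meets $d$, uses only paths from sources to sinks, and satisfies

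$$
\sum_e c(Y_e/\gamma)\le\mathrm{OPT}_c(d).
$$

For $c(x)=x^p$ with $p\ge1$, the cost of $Y$ is therefore at most $\gamma^p\,\mathrm{OPT}_c(d)$.

*Proof.* See section 8.4. □

For a cost such as $e^x-1$, the corollary bounds the cost of carrying $d/\gamma$. It does not give a polylogarithmic ratio between the two costs of carrying $d$.

Theorem 1 is derived from the next result, which allows the edges to differ.

**Theorem 2.** Let $H$ be a planar directed multigraph with $n\ge4$ vertices and $M\ge2$ edges. Let its capacities $u_e$ and lengths $\tau_e$ be integers in $[1,U]$, and put $N=\max(n,M,U)$. For every integer $b\ge2$, there is a catalog with at most

$$
M(\log N)^{O(1+\log_bN)}
$$

paths per pair and the following property. Every routing with loads $x\le u$ has an equivalent routing on the catalog whose loads $y$ satisfy

$$
y\le O(b\log^9N)\,u,\qquad \sum_e\tau_ey_e\le O(\log^2N)\sum_e\tau_ex_e .
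$$

The catalog can be computed deterministically in time polynomial in $N$, $b$, and the stated size bound.

*Proof.* See section 8.3. □

## 5 Exploring the Number of Paths per Pair

A model which outputs one score per path benefits from having few paths for each pair. This section examines how few are possible.

Let $D$ be a set of ordered pairs $(s,t)$, where $s\ne t$ and $t$ is reachable from $s$. Let $\mathrm{opt}(D)$ be the least possible maximum load of a routing which sends one unit for every pair in $D$. A catalog is *$\gamma$-competitive for unit demands* if it can serve every such $D$ with maximum load at most $\gamma\max(1,\mathrm{opt}(D))$.

**Theorem 3.** Under assumption 1, for every integer $b\ge2$, there is a catalog with $(\log n)^{O(1+\log_bn)}$ paths per pair which is $O(b\log^{10}n)$-competitive for unit demands. Each pair in $D$ can be served by a single path.

*Proof.* See section 8.5. □

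The lower bound applies even to *routes*, meaning fixed probability distributions over simple paths.

**Theorem 4.** For all integers $g\ge2$ and $L\ge1$, there is a strongly connected planar directed graph, with at most $8g^{4L}$ vertices and a designated sink, which has the following property. Suppose that each vertex is given at most $2^{L-1}$ routes to the sink. Then there is a set of unit sources such that:

1. The sources can be joined to the sink by edge-disjoint paths.
2. Every flow which serves them by mixing their routes has maximum load at least $g/(4L)$.
3. For $c(x)=x^2$, every such flow costs at least $g/(96L^2)$ times the optimum.

*Proof.* See section 8.6. □

With $L=1$, one route per source loses a factor of $\Omega(n^{1/4})$. Polylogarithmically many routes per source still lose $2^{\Omega(\log n/\log\log n)}$. This behavior separates planar directed graphs from the undirected graphs of [15].

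**Corollary 2.** Let $\alpha(n,\gamma)$ be the least number of paths per pair which permits a $\gamma$-competitive catalog for unit demands on every planar directed graph with at most $n$ vertices. There is a constant $C$ such that, for $\log^Cn\le\gamma\le n^{1/C}$,

$$
\Omega\!\left(\frac{\log n}{\log\gamma}\right)\le\log\alpha(n,\gamma)\le O\!\left(\frac{\log n\,\log\log n}{\log\gamma}\right).
$$

*Proof.* See section 8.6. □

## 6 Future Work

### 6.1 Graphs Which Are Not Planar

Apart from the bound on $m$, planarity enters the upper bounds only through lemma 1. It is natural to seek comparable labels for directed graphs which exclude a fixed minor. This work also leaves open whether polynomial catalogs achieve a polylogarithmic factor for a single commodity on every directed graph. In that setting, the solver may change which source supplies which sink. The present construction never uses this freedom.

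### 6.2 Sharper Bounds

The exponent in theorem 1 has not been optimized and is too large to be a practical guarantee. Corollary 2 also leaves a factor of $\log\log n$ between its two bounds.

## 7 Conclusion

On planar directed graphs, polynomially many precomputed paths can carry every flow with a polylogarithmic increase in its largest loads. The paths are obtained from hub labels, random checkpoints, and averaging over prices. The solver must, however, be allowed to choose among them. A polylogarithmic loss can require more than polylogarithmically many choices per pair, even with a single sink.

## 8 Proofs

### 8.1 Hub Labels

We use the following separator theorem [11; 14, section 2]. Given a connected planar graph, a rooted spanning tree, and a vertex set $K$, one can find in polynomial time three tree paths from the root whose removal leaves at most $|K|/2$ vertices of $K$ in each connected component.

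*Proof of lemma 1.* Delete all edges longer than $R$, and treat each connected component of the underlying graph separately.

**Layers.** Let $V_0$ consist of one vertex, and write $V_{<i}=V_0\cup\dots\cup V_{i-1}$. For odd $i$, let $V_i$ contain the remaining vertices which can be reached from $V_{<i}$ within distance $R$. For even $i>0$, let it contain the remaining vertices which can reach $V_{<i}$ within distance $R$. Until the component is exhausted, one of any two consecutive layers is non-empty.

Attach each $V_i$ to $V_{<i}$ by a shortest-path forest. Ignoring directions, these forests form a spanning tree rooted at $V_0$. A tree path from the root meets each layer in at most one directed path, of length at most $R$.

Put $Z_i=V_i\cup V_{i+1}\cup V_{i+2}$. Every directed path of length at most $R$ lies in some $Z_i$. Indeed, let $i$ be the least index of a layer which it meets. Each of its vertices is within distance $R$ either to or from $V_i$, and $i+1$ and $i+2$ have opposite parities.

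**Separators.** For each $i$, run the following recursion, starting with $K=Z_i$. Apply the separator theorem to $K$ and the spanning tree. The three tree paths meet $Z_i$ in at most nine directed paths of length at most $R$. Assign these directed paths to every vertex of $K$. Then recurse on the non-empty intersections of $K$ with the components left by removing the three tree paths.

The sets halve at each step, and a vertex lies in at most three sets $Z_i$. Thus each vertex is assigned at most $27(1+\log n)$ paths.

Let $P$ be a directed path of length at most $R$, possibly a single vertex, which lies in $Z_i$. Take a minimal set $K$ in the recursion for $Z_i$ which contains $P$. By minimality, $P$ meets one of the three tree paths for $K$. Hence $P$ meets a directed path assigned to both of its endpoints.

**Hubs.** Split each assigned path according to the integer part of the distance along it from its first vertex. This gives at most $R+1$ pieces, each of length less than one. For a piece $(q_1,\dots,q_z)$, fix a balanced binary search tree on $[z]$. Each index has at most $1+\log n$ ancestors, including itself.

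For every piece assigned to $v$, do the following.

- Let $a$ be the least index with $\mathrm{dist}(v,q_a)\le R$, if one exists. Add $q_i$ to $\mathrm{Out}(v)$ for every ancestor $i\ge a$ of $a$.
- Let $a'$ be the greatest index with $\mathrm{dist}(q_{a'},v)\le R$, if one exists. Add $q_i$ to $\mathrm{In}(v)$ for every ancestor $i\le a'$ of $a'$.

The size bound and property 1 follow directly. If $\mathrm{dist}(v,w)\le R$, then a shortest path meets a piece assigned to both $v$ and $w$. On this piece, the index $a$ of $v$ is at most the index $a'$ of $w$. Their lowest common ancestor lies in $[a,a']$, so it gives a member of $\mathrm{Out}(v)\cap\mathrm{In}(w)$. □

### 8.2 Rerouting

**Lemma 2.** In the setting of section 4.2, let $\pi$ be admissible.

1. The reservations satisfy $\sum_e\pi_e\,r(\pi)_e\le\Gamma$.
2. Let a routing have loads $x\le u$ and use only paths of $\tau$-length at most one. Then it has an equivalent routing on $\mathcal C(\pi)$ with loads at most $r(\pi)$.

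*Proof.* We have $\sum_v\mu(v)\le4$. Therefore both $\sum_hW_j(h)$ and $\sum_hW'_j(h)$ are at most $4\lambda/\Delta_j$. Each vertex has at most $\lambda$ segments of each kind at level $j+1$. Hence

$$
\sum_e\pi_e\,r(\pi)_e\le2\sum_{j=0}^{J-1}\frac{4\lambda}{\Delta_j}\cdot\lambda\cdot6J\Delta_{j+1}=\Gamma .
$$

For the second claim, consider a path $P$ of the routing, from $s$ to $t$. Every edge has price at least $2\Delta_0$, and the price $\pi(P)$ is at most two. Thus there is a unique $k\in\{0,\dots,J-1\}$ with

$$
2\Delta_k\le\pi(P)<2\Delta_{k+1}.
$$

**Checkpoints.** Choose $\theta$ uniformly from $[0,1)$. For $0\le j\le k$, let $v_j$ be the last vertex of $P$ whose price from $s$ along $P$ is at most $\theta\Delta_j$. Let $v'_j$ be the first vertex whose price to $t$ along $P$ is at most $\theta\Delta_j$. Then $v_0=s$ and $v'_0=t$. The vertices

$$
v_0,\dots,v_k,\;v'_k,\dots,v'_0
$$

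occur in this order on $P$, possibly with repetitions. The subpaths between them show that

$$
\mathrm{dist}_j(v_{j-1},v_j)\le2,\qquad \mathrm{dist}_j(v'_j,v'_{j-1})\le2\quad(j\in[k]),\qquad \mathrm{dist}_{k+1}(v_k,v'_k)\le3 .
$$

**The ladder.** Set $h_0=s$. For $j\in[k]$, we inductively find a vertex

$$
h_j\in\mathrm{Out}_j(h_{j-1})\cap\mathrm{In}_j(v_j)\qquad\text{with}\qquad\mathrm{dist}_j(h_j,v_j)\le3j .
$$

Distances do not increase with the level, so the induction hypothesis gives

$$
\mathrm{dist}_j(h_{j-1},v_j)\le3(j-1)+2=3j-1 .
$$

The labels of radius $3j-1$ then supply $h_j$, by the two properties in lemma 1. Symmetrically, starting from $h'_0=t$, we find

$$
h'_j\in\mathrm{In}_j(h'_{j-1})\cap\mathrm{Out}_j(v'_j)\qquad\text{with}\qquad\mathrm{dist}_j(v'_j,h'_j)\le3j .
$$

Finally,

$$
\mathrm{dist}_{k+1}(h_k,h'_k)\le3k+3+3k=6(k+1)-3 .
$$

The labels of this radius supply a vertex in $\mathrm{Out}_{k+1}(h_k)\cap\mathrm{In}_{k+1}(h'_k)$. It completes a ladder of height $k+1$. All ties are broken by a fixed order on the vertices.

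Move the weight of $P$ onto this ladder, averaging over $\theta$. Doing so for every $P$ gives an equivalent routing.

**Loads.** Fix $j$. For a path with $k\ge j$, the event $v_j=v$ requires $\theta\Delta_j$ to fall in an interval of length $\pi_e$, where $e$ is the edge of the path leaving $v$. This has probability at most $\pi_e/\Delta_j$. Summing over paths, the expected weight with $v_j=v$ is at most

$$
\sum_{e\text{ leaving }v}\frac{x_e\pi_e}{\Delta_j}\le\frac{\mu(v)}{\Delta_j}.
$$

We always have $h_j\in\mathrm{In}_j(v_j)$, including when $j=0$. So the expected weight with $h_j=h$ is at most $W_j(h)$. Only this weight can use an outgoing level-$(j+1)$ segment of $h$. The same argument bounds the weight on each incoming segment by $W'_j(h)$.

Every segment therefore carries at most its reservation. Erasing loops can only reduce the loads. □

### 8.3 Averaging over Prices

**Lemma 3.** Every price vector in algorithm 1 is admissible, and $\frac1T\sum_{\rho=1}^T r^\rho\le3\Gamma u$.

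*Proof.* In each round,

$$
u_e\pi_e\ge\max\left(\frac1M,\frac{\omega_e}{\|\omega\|_1}\right),\qquad\sum_eu_e\pi_e\le2 .
$$

This proves admissibility. Put $z^\rho_e=r^\rho_e/(M\Gamma u_e)$. Lemma 2 gives $\sum_eu_e\pi_ez^\rho_e\le1/M$. It follows that $0\le z^\rho_e\le1$, and that each round multiplies $\|\omega\|_1$ by at most $1+1/M$.

Since $2^z\le1+z$ on $[0,1]$, the final weights satisfy

$$
2^{\sum_\rho z^\rho_e}\le\omega_e\le M(1+1/M)^T\le M\,2^{2T/M}.
$$

Hence $\sum_\rho z_e^\rho\le\log M+2T/M\le3T/M$, which is the claim. □

*Proof of theorem 2.* For each integer $q$ from $0$ to $\lceil\log(nU)\rceil$, run algorithm 1 with the lengths $\tau/2^q$. Take the union of all resulting catalogs. We have

$$
J=O(1+\log_bN),\qquad\lambda=O(\log^3N),\qquad\Gamma=O(b\log^8N).
$$

The number of paths per pair is $O(\log N)\cdot T\cdot2\lambda^{2J}$, which is within the stated bound.

Split the given routing into classes, where class $q$ contains the paths with length in $(2^{q-1},2^q]$. Each class respects the capacities. Apply lemma 2 to class $q$ once for each round of the corresponding run, and average the $T$ resulting routings.

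By lemma 3, each class produces loads at most $3\Gamma u$. There are $O(\log N)$ classes, so the first inequality follows. A path in class $q$ is replaced by paths of length at most $12J^22^q$. This is at most $24J^2$ times its own length, which gives the second inequality.

The construction uses shortest paths, planar separators, and an enumeration of the ladders. The rounding in algorithm 1 keeps all prices and reservations of polynomial bit length. The weights are products of polynomially many such numbers. This proves the running time. □

### 8.4 One Catalog for All Cost Functions

*Proof of theorem 1.* Put $I=\lfloor\log m\rfloor$. A *profile* is a sequence $u_0,\dots,u_I$ with $u_0=2^I$ and $u_{i+1}\in\{u_i,u_i/2\}$. There are $2^I\le m$ profiles.

For each profile, replace every edge of $G$ by $I+1$ parallel copies. Copy $i$ has capacity $u_i$ and length

$$
\tau_i=\frac{4^I}{2^iu_i}.
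$$

Both numbers are integers in $[1,m]$, and the multigraph is planar. Apply theorem 2 and project its paths to $G$. The catalog is the union of the projected paths over all profiles. Write $A=O(b\log^9n)$ and $B=O(\log^2n)$ for the two factors in theorem 2.

Consider a routing with loads $x\ne0$. The claim is invariant under scaling, so assume that $S_1(x)=2^I$. Put $\bar x_i=S_{2^i}(x)/2^i$, and let $u_i$ be the least power of two which is at least $\bar x_i$. Since $\bar x_i/2\le\bar x_{i+1}\le\bar x_i$, these numbers form a profile.

Sort the edges by decreasing load. For an edge whose rank lies in $[2^i,2^{i+1})$, send all of its flow through copy $i$. Its load is at most $\bar x_i\le u_i$, so the capacities are respected. At most $2^i$ edges use copy $i$. The total length of this routing is therefore at most

$$
\sum_{i=0}^I2^iu_i\tau_i=(I+1)4^I .
$$

Apply theorem 2, and let $z^i\in\mathbb R^E$ hold the new loads on the copies with index $i$. Then

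$$
\|z^i\|_\infty\le Au_i,\qquad\sum_i\tau_i\|z^i\|_1\le B(I+1)4^I .
$$

Fix $k\in[m]$. If $k\le2^i$, then

$$
S_k(z^i)\le kAu_i\le2Ak\bar x_i\le2A\,S_k(x).
$$

If $k>2^i$, then $2^iu_i\le2S_{2^i}(x)\le2S_k(x)$. In this case,

$$
S_k(z^i)\le\|z^i\|_1=\frac{\tau_i\|z^i\|_1}{4^I}\,2^iu_i\le\frac{2\tau_i\|z^i\|_1}{4^I}\,S_k(x).
$$

The projected loads are $y=\sum_iz^i$, and $S_k$ is subadditive. Summing over $i$ gives

$$
S_k(y)\le2(I+1)(A+B)\,S_k(x)=O(b\log^{10}n)\,S_k(x).
$$

The catalog has at most $n^4(\log n)^{O(1+\log_bn)}$ paths. Taking $b=\lceil\log n\rceil$ proves the first statement. Taking $b=\lceil(\log n)^{C/\delta}\rceil$ for a large constant $C$ proves the second. □

*Proof of corollary 1.* Decompose an optimal flow into cycles and simple paths from sources to sinks. Discard the cycles. This does not increase the cost, and it leaves a routing with loads $x$. Theorem 1 gives an equivalent routing whose loads $Y$ satisfy $S_k(Y/\gamma)\le S_k(x)$ for all $k$. Equivalence implies that $Y$ meets $d$ and uses only paths from sources to sinks.

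The Tomić–Weyl inequality [12] states that if $S_k(z)\le S_k(x)$ for all $k$, then $\sum_e c(z_e)\le\sum_e c(x_e)$ for every convex nondecreasing $c$. Apply it with $z=Y/\gamma$. □

### 8.5 Sparse Catalogs

The following argument adapts the sampling method of [15]. Here each pair samples whole catalogs, and its choice within them may depend on $D$.

*Proof of theorem 3.* Run algorithm 1 on $G$ with $u=1$ and $\tau=0$. For each ordered pair, independently draw $a=8\lceil\log n\rceil$ uniform indices from $[T]$. Keep that pair's paths from the corresponding catalogs. This leaves at most $2a\lambda^{2J}$ paths per pair, as required.

Fix a non-empty set $D$. By lemma 2 and scaling, each $\mathcal C_\rho$ supports a routing of $D$ with loads at most $\mathrm{opt}(D)\,r^\rho$. For each pair in $D$ and each of its drawn indices $\rho$, independently sample one path from that pair's unit of flow in this routing. The resulting $a|D|$ samples are independent. By lemma 3, the expected number through any edge is at most

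$$
\nu=3a\Gamma\,\mathrm{opt}(D).
$$

Put $B=\lceil12\nu+\log m\rceil$. Call a set of $B$ samples a *cluster* if they share an edge. The expected number of clusters is at most

$$
m\,\frac{\nu^B}{B!}\le m\left(\frac{e\nu}{B}\right)^B\le m\,4^{-B}\le2^{-B}.
$$

Let $q=\lceil a|D|/(2B)\rceil$. By independence, the probability that $q$ disjoint clusters exist is at most $2^{-Bq}\le n^{-4|D|}$. Perform this experiment for every $D$, using the same drawn indices. The total failure probability is at most $(1+n^{-4})^{n^2}-1<1$. Fix an outcome with no failure.

Given $D$, remove a maximal family of disjoint clusters. Fewer than $a|D|/2$ samples are removed, so at least half of the pairs retain a sample. The remaining samples place load less than $B$ on every edge. Serve each such pair with one of its samples, and repeat on the set of unserved pairs.

The value of $\mathrm{opt}$ does not increase on subsets, and there are $O(\log n)$ repetitions. The total load is $O(B\log n)=O(b\log^{10}n)\max(1,\mathrm{opt}(D))$. □

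### 8.6 The Lower Bound

Each level of the construction forces a choice between many private edges and one shared connection. A similar choice underlies the oblivious routing bound of [5]. Here it is made planar and repeated at $L$ independent levels.

*Proof of theorem 4.* A *link of width $w$* consists of $w$ internally disjoint directed paths with two edges each.

**The graph.** Let $G_0$ be a single vertex, which is both a source and the root. For $\ell\ge1$, put $\kappa=g^{2\ell-2}$. The graph $G_\ell$ has a new root $o$, vertices $a_i$ for $i\in[g]$, and vertices $v_{ij}$ for $i\in[g]$ and $j\in[g^2]$. It also has one copy of $G_{\ell-1}$ for each $(i,j,k)\in[g]\times[g^2]\times[g]$. Add the following links.

| From | To | Width | Name |
|---|---|---|---|
| root of copy $(i,j,k)$ | $v_{ij}$ | $\kappa$ | |
| $v_{ij}$ | $o$ | $\kappa$ | private |
| $v_{ij}$ | $a_i$ | $g\kappa$ | |
| $a_i$ | $o$ | $g\kappa$ | shared |

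Also add a return edge from $o$ to each $v_{ij}$, and from $v_{ij}$ to the root of each copy $(i,j,k)$. The sink is the root of $G_L$.

The graph is strongly connected. Every block of its underlying graph is series-parallel, so it is planar. It has $g^{4L}$ sources, and level $\ell$ contributes at most $5g^{4L-2\ell+2}$ further vertices. The total is at most $8g^{4L}$.

A simple path from a source to the sink cannot use a return edge, because it would have to revisit that edge's tail. At each level, it therefore uses either a private link or a shared link. These choices form its *type*, an element of $\{\text{private},\text{shared}\}^L$.

**The demand.** Choose a type $\sigma$ uniformly at random, and declare $G_L$ active. In each active copy of $G_\ell$ with $\ell\ge1$, proceed as follows.

- If $\sigma_\ell$ is shared, choose $j$ uniformly and activate the copies $(i,j,k)$ for all $i$ and $k$. Mark the edges entering $o$ on the private links of the vertices $v_{ij}$, for all $i$.
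- If $\sigma_\ell$ is private, choose $i$ and $k$ uniformly and activate the copies $(i,j,k)$ for all $j$. Mark the edges entering $o$ on the shared link of $a_i$.

Either case activates $g^2$ copies and marks $g\kappa$ edges. Thus there are $K=g^{2L}$ active sources and $LK/g$ marked edges. Give each active source one unit of supply.

Each active copy of $G_{\ell-1}$ delivers $\kappa$ units. The widths therefore allow all active sources to use edge-disjoint paths of type $\sigma$. These paths have at most $6L$ edges each, so the optimal quadratic cost is at most $6LK$.

**The loss.** Call a source *prepared* for $\sigma$ if one of its routes gives probability greater than $1/2$ to the type $\sigma$. A source is prepared for at most $2^{L-1}$ types. For every $\sigma$, each source is active with probability $g^{-2L}$. Hence the expected number of active, unprepared sources is at least $K/2$. Fix an outcome which attains this number.

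Each such source sends at least half a unit along paths whose type differs from $\sigma$. Each of these paths uses a marked edge at a level where the types differ. The $LK/g$ marked edges therefore carry a total load of at least $K/4$. One of them has load at least $g/(4L)$. By the Cauchy–Schwarz inequality, the quadratic cost is at least

$$
\frac{(K/4)^2}{LK/g}=\frac{g}{96L^2}\cdot6LK. \qquad □
$$

*Proof of corollary 2.* For the upper bound, apply theorem 3 with $b=\lfloor\sqrt\gamma\rfloor$. Its competitive factor is at most $\gamma$ when $C$ is large.

For the lower bound, apply theorem 4 with $g=\lceil\gamma^2\rceil$ and $L=\lfloor\log(n/8)/(4\log g)\rfloor$. The graph has at most $n$ vertices. For large $C$, we have $L\ge2$ and $g/(4L)>\gamma$. Thus $\alpha(n,\gamma)>2^{L-1}$, and $L-1=\Omega(\log n/\log\gamma)$. □

## References

[1] *Solving Graph Flow Problems with Neural Networks: A Lagrangian Duality Approach.* Thesis. Code at github.com/tejaskannan/graph-primal-dual.

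[2] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke. Optimal oblivious routing in polynomial time. STOC, 2003.

[3] S. Bhore, H.-C. Chang, J. Conroy, A. Filtser, E. Oh, N. Wein, and D. W. Zheng. DAG covers for structured graphs: The Steiner point effect. arXiv:2604.04186, 2026.

[4] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing*, 2003.

[5] A. Ene, G. Miller, J. Pachocki, and A. Sidford. Routing under balance. STOC, 2016.

[6] M. Englert and H. Räcke. Oblivious routing for the $L_p$-norm. FOCS, 2009.

[7] M. Ghaffari, B. Haeupler, and G. Zuzic. Hop-constrained oblivious routing. STOC, 2021.

[8] B. Haeupler, D. E. Hershkowitz, J. Li, A. Roeyskoe, and T. Saranurak. Low-step multi-commodity flow emulators. STOC, 2024.

[9] M. Hajiaghayi, R. Kleinberg, and T. Leighton. Semi-oblivious routing: Lower bounds. SODA, 2007.

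[10] K. Kawarabayashi and A. Sidiropoulos. Embeddings of planar quasimetrics into directed $\ell_1$ and polylogarithmic approximation for directed sparsest-cut. FOCS, 2021.

[11] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 1979.

[12] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications.* Second edition, Springer, 2011.

[13] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC, 2008.

[14] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 2004.

[15] G. Zuzic, B. Haeupler, and A. Roeyskoe. Sparse semi-oblivious routing: Few random paths suffice. PODC, 2023. arXiv:2301.06647.
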